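# What do constrained principal components estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained principal components (Cn-PC) criterion of Ouysse [2017] penalizes the sum of the absolute residual cross-covariances. We determine what its global minimizer estimates. We assume strong factors, Gaussian serially independent errors whose covariance matrix has $o(\sqrt T)$ nonzero entries per row, and $\sqrt T\ll N=O(T)$. When $N=o(T)$, the tightest feasible constraint makes the unthresholded residual covariance matrix consistent in spectral norm. It yields factor estimates equivalent to oracle generalized least squares (GLS), with no tuning parameter. For one factor and unit error variances, we obtain the exact asymptotic loss over an explicit range of penalties, allowing $N>T$. A small penalty improves on principal components whenever they are inefficient. If also $N=o(T)$, the minimizer moves from principal components to GLS as the penalty grows, reaches GLS at an explicit critical value, and then moves away.

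## 1 Introduction

Principal components (PC) estimate the factors of a large panel consistently, but they are generally inefficient when the errors are cross-sectionally correlated (Bai [2003]; Choi [2012]). Efficient weighting requires the inverse of the error covariance matrix $\Omega$. The covariance matrix of the PC residuals cannot supply it, since that matrix is singular however long the sample is.

Ouysse [2017] proposes to impose the bounded dependence of the approximate factor model (Chamberlain and Rothschild [1983]) as a constraint on the least squares problem. The resulting estimator weights the data by $I+\mu\mathcal S$, where $\mathcal S$ contains the signs of the error cross-covariances. Her theory treats these signs as known. GLS depends on the sizes of the covariances, so one would expect a partial improvement at best.

This article asks what the criterion delivers when the signs are those of its own residuals. The answer is that it can recover all the information GLS needs, and that this information comes from the *uncorrelated* pairs of series. An error in the fit adds a low-rank pattern, with entries of order $1/N$, to all the residual covariances. At an uncorrelated pair, sampling noise of order $T^{-1/2}$ smooths the absolute value, so the penalty acts on that pattern as a sum of squares. Removing the pattern leads to GLS.

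Under the Gaussian, sparse model of Section 2 we prove three results.

1. If $N=o(T)$, every penalty with $\sqrt T\mu\to\infty$, including $\mu=\infty$, gives a consistent residual covariance matrix and oracle-efficient factor estimates. Heteroscedasticity and any fixed number of factors are allowed.
2. For one factor, unit variances and $N=O(T)$, the loss has an explicit limit on an initial part of the penalty path. It contains an arcsine term, which is the cost of using signs.
3. For one factor, unit variances and $N=o(T)$, the minimizer itself is equivalent to GLS at one critical penalty. We give its distance from GLS at every larger penalty.

The closest efficiency results rely on thresholding (Fan et al. [2013]). Bai and Liao [2013] attain GLS efficiency with a user-chosen threshold. For exactly sparse $\Omega$, their Assumption 4.1 requires $o(N^{1/4})$ nonzero entries per row and $O(N)$ large entries in all. The preprint version of Bai and Liao [2016] derives limiting distributions for a thresholding estimator, but only consistency for a joint $\ell_1$-penalized likelihood estimator. Liao [2016] gives a plug-in threshold, and Farnè and Montanari [2021] prove consistency under combined nuclear and $\ell_1$ penalties. We know of no earlier efficiency theorem in this setting without a threshold or tuned penalty, and no exact loss formula for a penalty on residual covariances. The results of Bai and Liao are more general than ours in other respects: they allow non-Gaussian, serially dependent errors and $N\gg T$.

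The end point of our path is a least absolute deviations version of minimum residual factor analysis (Harman and Jones [1966]). Related criteria appear in Siemsen and Bollen [2007], for fixed dimension, and in robust PCA (Gong et al. [2026]). We use the expansion of the absolute value in Knight [1998]. The splitting of a sign matrix into a linear part and noise comes from Cheng and Singer [2013], who treat independent vectors. We prove the version needed for dependent series.

Section 2 states the model, Section 3 defines the estimator, Section 4 gives the results and Section 5 concludes. Proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A'B$. $P_F$ projects on the columns of $F$, and $M_F=I-P_F$. $\Omega^{\circ s}$ is an entrywise power. A scalar added to a matrix multiplies the identity. For an index set $I$, $E_I$ and $\Delta_{II}$ are obtained by setting the other rows, or rows and columns, to zero. The symbols $O_p$ and $o_p$ refer to norms. The positive constants $c,C$ do not depend on $N$ or $T$.

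## 2 Preliminaries

The $T\times N$ data matrix is
$$X=F^0\Lambda^{0\prime}+e,$$
with rows $X_t'$. The number of factors $r$ is fixed and known, and $K$ is a constant.

**Assumption A1 (Factors).** $F^0$ is nonrandom and $F^{0\prime}F^0/T=I_r$.

**Assumption A2 (Factor loadings).** $\max_i\|\lambda_i^0\|\le K$ and $\Lambda^{0\prime}\Lambda^0/N\succeq K^{-1}I_r$.

**Assumption A3 (Error term).** The rows of $e$ are independent $N(0,\Omega)$, with $\Omega\succeq K^{-1}I$ and $\max_i\sum_j|\Omega_{ij}|\le K$. Each row of $\Omega$ has at most $m$ nonzero entries, and $m=o(\sqrt T)$.

**Assumption A4 (Dimensions).** $T\to\infty$, $\sqrt T=o(N)$ and $N\le KT$.

The positions and signs of the nonzero covariances are unknown, and there is no lower bound on their size. Our benchmark is the oracle GLS estimator
$$F_t^*=(\Lambda^{0\prime}\Omega^{-1}\Lambda^0)^{-1}\Lambda^{0\prime}\Omega^{-1}X_t .$$

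## 3 The Cn-PC estimator

For $F'F/T=I_r$, the least squares loadings are $L=X'F/T$. With $\hat\Sigma=X'X/T$, the residual covariance matrix is
$$R(F)=X'M_FX/T=\hat\Sigma-LL'.$$
The sample version of criterion (3.11) in Ouysse [2017], with the penalty on off-diagonal entries, is $\operatorname{tr}R+\mu\sum_{i\ne j}|R_{ij}|$. Write $\mu=\theta\nu$, where $\nu=\sqrt{\pi/(2T)}$. For $\theta\in(0,\infty]$, let $\hat F$ be a global minimizer of
$$J=\theta^{-1}\operatorname{tr}R(F)+\nu\sum_{i\ne j}|R_{ij}(F)|\qquad\text{subject to }F'F/T=I_r. \tag{3.1}$$
Put $\hat\Lambda=X'\hat F/T$ and $\hat R=R(\hat F)$. The set of attainable $L$ depends on the data only through $\hat\Sigma$. We break ties so that $\hat\Lambda$ is a measurable function of $\hat\Sigma$.

For finite $\theta$, a solution also minimizes the residual sum of squares subject to $N^{-1}\sum_{i\ne j}|R_{ij}|\le M$, where $M$ is the value it attains. The choice $\theta=\infty$ takes the smallest feasible $M$.

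The algorithm in Ouysse [2017] fixes the signs at those of the PC residuals, whereas in (3.1) they vary with $F$. Our results concern (3.1), and we do not use that paper's asymptotic results. In particular, its efficiency comparison takes $\mathcal S$ to be positive definite, which a matrix with zero diagonal cannot be.

## 4 Limiting distribution and efficiency

### 4.1 The tightest constraint

**Theorem 1.** *Suppose A1–A4 hold, $N=o(T)$ and $\theta\to\infty$, with $\theta=\infty$ allowed. Then $\|\hat R-\Omega\|=o_p(1)$. Define*
$$\tilde F_t=(\hat\Lambda'\hat R^{-1}\hat\Lambda)^{-1}\hat\Lambda'\hat R^{-1}X_t .$$
*There is an orthogonal matrix $H$ such that, for each $t$ with $\|F_t^0\|=O(1)$,*
$$\sqrt N(H\tilde F_t-F_t^*)=o_p(1),\qquad(\Lambda^{0\prime}\Omega^{-1}\Lambda^0)^{1/2}(H\tilde F_t-F_t^0)\xrightarrow{d}N(0,I_r).$$

No entry of $\hat R$ has been thresholded. The matrix can be nonsingular because $\hat F$ has a component orthogonal to all the observed series. The criterion does not determine that component, as in the factor indeterminacy of Guttman [1955]. Passing to $\tilde F$ removes it, since $P_X\hat F=X\hat\Sigma^{-1}\hat\Lambda$ spans the same space as $\tilde F$.

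### 4.2 Efficiency along the penalty path

Now let $r=1$ and $\Omega_{ii}=1$. We measure loss by the scaled share of the factor left unexplained,
$$V(\hat F)=\|\Lambda^0\|^2\,\|M_{\hat F}F^0\|^2/T .$$
Put $u=\Lambda^0/\|\Lambda^0\|$, $P=I-uu'$ and
$$a=u'\Omega u,\qquad b=P\Omega u,\qquad B=P\Omega P,\qquad V^*=(u'\Omega^{-1}u)^{-1}=a-b'B^+b .$$
The asymptotic losses of PC and GLS are $a$ and $V^*$, so PC is efficient exactly when $b\to0$.

Define the $N\times N$ matrix $\Xi$ by
$$\Xi_{ik}=\frac1T\sum_{j,l}u_ju_l\,\big[\arcsin(\Omega_{ik}\Omega_{jl})-\Omega_{ik}\Omega_{jl}\big],$$
and for $\kappa>0$ let
$$\rho(\kappa)=\kappa\Big[1-\frac1T\operatorname{tr}\Omega(\Omega+\kappa)^{-1}\Big],\qquad
s(\kappa)=\frac{b'B(B+\kappa)^{-2}b+\operatorname{tr}\Xi\,\Omega(\Omega+\kappa)^{-2}}{1-T^{-1}\operatorname{tr}\Omega^2(\Omega+\kappa)^{-2}} .$$

**Theorem 2.** *Suppose A1–A4 hold, $r=1$ and $\Omega_{ii}=1$. Let $\kappa>0$ be a bounded nonrandom sequence with $\liminf\rho(\kappa)>0$, and let $\theta\in(0,\infty]$ satisfy*
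$$1/\theta=\rho(\kappa)+a-s(\kappa). \tag{4.1}$$
*Then*
$$V(\hat F)=a-2b'(B+\kappa)^{-1}b+s(\kappa)+o_p(1). \tag{4.2}$$

By continuity in $\kappa$, the theorem covers every fixed $\theta$ with $\limsup\theta a<1$. When $N=o(T)$, it covers every fixed $\theta$ with $\limsup\theta V^*<1$.

**Corollary 1.** *Suppose A1–A4 hold, $r=1$ and $\Omega_{ii}=1$.*

*(i) If $\liminf\|b\|>0$, every sufficiently small fixed $\theta>0$ gives $V(\hat F)\le a-\theta\|b\|^2+o_p(1)$.*

*(ii) If $N=o(T)$, the limit in Theorem 2 is $w'\Omega w+o(1)$, where $w\propto(\Omega+\kappa)^{-1}u$ and $w'u=1$. This is the loss of GLS with ridge parameter $\kappa$.*

*(iii) If $\liminf N/T>0$, the limit in Theorem 2 exceeds $V^*$ by an amount bounded away from zero.*

**Theorem 3.** *Suppose A1–A4 hold, $r=1$, $\Omega_{ii}=1$, $N=o(T)$ and $1/V^*\le\theta\le\infty$. Then*
$$\|\Lambda^0\|^2\,\|M_{\hat F}F^*\|^2/T=V^*-1/\theta+o_p(1).$$
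*At $\theta=1/V^*$ we have $V(\hat F)=V^*+o_p(1)$.*

Thus $T^{-1/2}$ is the scale on which $\mu$ matters, and in the setting of Theorem 3 the critical value is $\mu=\sqrt{\pi/(2T)}/V^*$.

### 4.3 Known and estimated signs

Let all loadings and variances equal one. Let half of the series form independent pairs with correlation $\omega\in(0,1)$, and let the rest be independent. With the true signs, the weights $(I+\mu\mathcal S)\Lambda^0$ give the paired series a share $p=(1+\mu)/(2+\mu)$. The loss is then $2[p^2(1+\omega)+(1-p)^2]$, which exceeds that of PC for every $\mu>0$. Yet $\|b\|=\omega/2$, so by Corollary 1(i) the solution of (3.1) improves on PC for small $\theta$. In this example the residual signs help and the true signs do harm.

## 5 Conclusion

In the Gaussian sparse model, the Cn-PC criterion uses more information than its sign weights suggest. When $N=o(T)$, its tightest version gives oracle efficiency without tuning. When $N$ is proportional to $T$, with one factor and unit variances, it gives a partial gain that (4.2) quantifies. We have not studied the computation of the global minimizer, other error distributions, or, for proportional dimensions, penalties outside the range of Theorem 2.

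## Appendix A: Auxiliary results

### A.1 Reductions

Let $\sigma_i^2=\Omega_{ii}$. Dividing series $i$ by $\sigma_i$ preserves the assumptions, with a larger $K$, and does not affect the conclusions of Theorem 1. We therefore take $\Omega_{ii}=1$ and
$$J=\theta^{-1}\sum_i\sigma_i^2R_{ii}+\nu\sum_{i\ne j}\sigma_i\sigma_j|R_{ij}|,\qquad c\le\sigma_i\le C .$$
In all our results $\theta$ is bounded away from zero.

Put $\Lambda=X'F^0/T$, $\bar e=M_{F^0}e$ and $W=\bar e'\bar e/T$. Then
$$X=F^0\Lambda'+\bar e,\qquad\hat\Sigma=\Lambda\Lambda'+W,\qquad R(F^0)=W.$$
The matrix $\Lambda$ is independent of $\bar e$, and its rows satisfy $\max_i\|\lambda_i-\lambda_i^0\|=o_p(1)$. We condition on $\Lambda$ and treat it as a nonrandom matrix satisfying A2.

Let $U=\Lambda(\Lambda'\Lambda)^{-1/2}$ and $P=I-UU'$. When $r=1$ we write $u=U$. This changes $a,b,B,V^*$ and $T\Xi$ by $o(1)$ in norm. For $\Xi$ this follows from
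$$T\,\Xi=\sum_{s\ge3}\beta_s\,(u'\Omega^{\circ s}u)\,\Omega^{\circ s},\qquad\text{where }\arcsin x-x=\sum_{s\ge3}\beta_sx^s,\quad\beta_s\ge0. \tag{A.1}$$

Write $W=\varepsilon'\varepsilon/T$, where $\varepsilon$ has $T-r$ independent $N(0,\Omega)$ rows and columns $\varepsilon_i$. With probability tending to one (w.h.p.),
$$\|W\|\le C,\qquad\max_i|W_{ii}-1|\le T^{-1/3}. \tag{A.2}$$
If $N=o(T)$, then also $\|W-\Omega\|=o_p(1)$.

Write $i\sim j$ if $\Omega_{ij}\neq0$, and put
$$g_{ij}=\varepsilon_i'\varepsilon_j/\|\varepsilon_i\|=\sqrt T\,W_{ij}/\sqrt{W_{ii}} .$$
For an index set $G$, let $G^\perp=\{j:j\not\sim i\text{ for all }i\in G\}$. Given $(\varepsilon_i)_{i\in G}$, the array $(g_{ij})_{i\in G,j\in G^\perp}$ is centered Gaussian with unit variances. Its covariance is the Kronecker product of the correlation matrix of $W_{GG}$ and a submatrix of $\Omega$. It has bounded norm whenever $W_{GG}$ satisfies (A.2).

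We use the following case of Chen et al. [2015, Theorem 1]. If $(g_\alpha)$ is centered Gaussian with unit variances and covariance at most $CI$, then for nonnegative $f_\alpha$,
$$\mathbb E\prod_\alpha f_\alpha(g_\alpha)\le\prod_\alpha\big(\mathbb Ef_\alpha(g_\alpha)^C\big)^{1/C}.$$
Consequently the Chernoff, Bernstein and Hoeffding bounds hold conditionally for sums over $G\times G^\perp$, with their exponents divided by $C$.

For $w\ne0$ let
$$\varphi(w,\delta)=|w-\delta|-|w|+\delta\operatorname{sign}w=2(|\delta|-|w|)_+1\{w\delta>0\}.$$
This function is nonnegative and positively homogeneous. It is convex and 2-Lipschitz in $\delta$, and $\int\varphi(w,\delta)\,dw=\delta^2$. If $R=W-\Delta$, then almost surely
$$J-J(F^0)=-\theta^{-1}\sum_i\sigma_i^2\Delta_{ii}-\langle A,\Delta\rangle+\mathcal K(\Delta), \tag{A.3}$$
where
$$A_{ij}=\nu\sigma_i\sigma_j\operatorname{sign}(W_{ij})1\{i\ne j\},\qquad\mathcal K(\Delta)=\nu\sum_{i\ne j}\sigma_i\sigma_j\varphi(W_{ij},\Delta_{ij}).$$

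We need two definitions.

- A symmetric random matrix $\Delta$ is *regular* if $\Delta=UE'+EU'+Y$, where $\|E\|=O_p(1)$ and $Y$ has nuclear norm $O_p(1/N)$. Then $\sum|Y_{ij}|=O_p(1)$, so $Y$ affects each term of (A.3) by $o_p(1)$.
- A random $N\times r$ matrix $E$ is *diffuse* if $\|E\|=O_p(1)$ and $\max_{|I|\le k}\|E_I\|=o_p(1)$ for every sequence $k=o(N)$.

By Hölder's inequality, $E$ is diffuse if its rows satisfy $\sum_i\|E_i\|^p=O_p(N^{1-p/2})$ for some $p>2$. Diffuseness is preserved by linear combinations with $O_p(1)$ coefficients, and by arbitrarily accurate approximation in norm.

### A.2 The penalty is locally quadratic

Let $\chi(t)=\min(t\sqrt T,N)$ and $\mathcal N_t=\{(i,j):i\ne j,\ N|W_{ij}|\le t\}$.

**Lemma 1.** *Statements (a)–(c) hold w.h.p., simultaneously for all $t\ge1$.*

*(a) Each $i$ belongs to at most $C\chi(t)$ pairs of $\mathcal N_t$.*

*(b) There is $c_1>0$ such that, for each $i$ and each unit $x\in\mathbb R^r$, at least $c\chi(t)$ indices $j\ne i$ satisfy $|x'\lambda_j|\ge c_1$ and $0<\operatorname{sign}(x'\lambda_j)NW_{ij}<c_1t/2$.*

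*(c) Given $\eta>0$, there is $\delta>0$ such that $|\mathcal N_t\cap I^2|\le\eta\chi(t)|I|$ for all $|I|\le\delta N$.*

*(d) For fixed $x<y$, uniformly in the index sets $I,I'$,*
$$\#\{(i,j)\in I\times I':i\ne j,\ x<NW_{ij}\le y\}=\frac{(y-x)\sqrt T}{N\sqrt{2\pi}}|I||I'|+o_p(N\sqrt T).$$

*Proof.* Pairs with $i\sim j$ number at most $m=o(\sqrt T)$ per row and can be ignored. By monotonicity, it suffices in (a)–(c) to treat the $O(\log N)$ dyadic values $t\le2N/\sqrt T$.

(a), (b). Replace $x$ by a point of a fixed finite net. By A2, each net point has $|x'\lambda_j|\ge2c_1$ for at least $cN$ indices. Given $\varepsilon_i$, each relevant $j\not\sim i$ is counted with probability of order $\chi(t)/N$. The Chernoff bound gives failure probability at most $e^{-c\sqrt T}$, and a union bound finishes the proof.

(c). Suppose $I$ contains more than $\eta\chi(t)|I|$ pairs of $\mathcal N_t$ with $i\not\sim j$. Put each element of $I$ into $G$ independently with probability $1/(2m)$. Each such pair falls in $G\times G^\perp$ with probability at least $1/(4m)$. Taking expectations shows that, for some $G\subset I$, the set $G\times(I\cap G^\perp)$ contains at least
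$$y=\eta\chi(t)\Big(\frac{|G|}4+\frac{|I|}{8m}\Big)$$
pairs of $\mathcal N_t$.

For fixed $(I,G)$, the conditional mean of this count is at most $C|G||I|\chi(t)/N\le Cy|I|/(\eta N)$. For small $\delta$, the Chernoff bound gives probability at most $(|I|/N)^{cy}$. Here $y/|I|\ge\eta\sqrt T/(8m)\to\infty$. There are at most $(2eN/k)^k$ choices of $(I,G)$ with $|I|=k$. The total probability is therefore eventually at most $\sum_{1\le k\le\delta N}(k/N)^k=O(1/N)$ for each $t$.

(d). Choose an integer $k$ with $N/\sqrt T\ll k\ll N/m$. Partition the indices into at most $2N/k$ blocks $G$ of size at most $k$. Given $\varepsilon_i$, a pair with $j\not\sim i$ is counted with probability $(1+o(1))(y-x)\sqrt T/(N\sqrt{2\pi})$.

Over all blocks, at most $Nkm$ pairs have $i\in G$ and $j\notin G^\perp$. They contribute $O_p(km\sqrt T)=o_p(N\sqrt T)$ to either side. On $G\times G^\perp$, for fixed $I,I'$ and $\eta>0$, a deviation of $\eta k\sqrt T$ has probability at most $2\exp(-c_\eta k\sqrt T)$ by Bernstein's bound. Since $k\sqrt T\gg N$, we may take a union bound over all blocks and all $4^N$ choices of $(I,I')$. Now sum over the blocks and let $\eta\downarrow0$. ∎

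**Lemma 2.** *If $\Delta$ is regular, there is a random set $I$ with $|I^c|=o_p(N)$ such that*
$$\mathcal K(\Delta)\ge\tfrac12\sum_{i,j\in I}\sigma_i\sigma_j\Delta_{ij}^2-o_p(1).$$
*If in addition $E$ is diffuse, then $\mathcal K(\Delta)=\frac12\sum_{i,j}\sigma_i\sigma_j\Delta_{ij}^2+o_p(1)$.*

*Proof.* We may take $Y=0$. Fix $\ell$ and let $I=\{i:\sqrt N\|E_i\|\le\ell\}$. The labels $(\sqrt NU_i,\sqrt NE_i,\sigma_i)$, $i\in I$, lie in a fixed bounded set. Partition that set into finitely many cells of diameter $\eta$.

On each pair of cells, the functions $w\mapsto\sigma_i\sigma_j\varphi(w,N\Delta_{ij})$ are within $C_\ell\eta$ of one nonrandom step function, and all are supported in a fixed bounded interval. Use $\varphi(W_{ij},\Delta_{ij})=N^{-1}\varphi(NW_{ij},N\Delta_{ij})$. Apply Lemma 1(d) to the step functions and Lemma 1(a) to the approximation error, and let $\eta\downarrow0$. Since $\nu\sqrt{T/(2\pi)}=1/2$, we obtain
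$$\nu\sum_{i\ne j\in I}\sigma_i\sigma_j\varphi(W_{ij},\Delta_{ij})=\tfrac12\sum_{i,j\in I}\sigma_i\sigma_j\Delta_{ij}^2+o_p(1),$$
uniformly in $E$. This remains true if $\ell\to\infty$ slowly enough, and then $|I^c|\le N\|E\|_F^2/\ell^2=o_p(N)$. The omitted terms are nonnegative, which proves the first claim.

Assign each omitted pair to its index $i$ with the larger $\|E_i\|$. Then $N|\Delta_{ij}|\le t_i:=C\sqrt N\|E_i\|$. By Lemma 1(a), the pairs assigned to $i$ contribute at most $C(\nu/N)t_i\chi(t_i)\le C\|E_i\|^2$. The omitted parts of both sums are thus at most $C\|E_{I^c}\|_F^2$, which is $o_p(1)$ for diffuse $E$. ∎

### A.3 The sign matrix

Let $\varsigma_i=\|\sum_{j\ne i}\sigma_j\operatorname{sign}(W_{ij})\lambda_j\|$. For $r=1$ define
$$h(g)=\sqrt{\pi/2}\operatorname{sign}g-g,\qquad\xi_i=T^{-1/2}\sum_{j\not\sim i}u_jh(g_{ij}).$$

**Lemma 3.** *We have $\max_i\varsigma_i=o_p(N)$, $\sum_i\varsigma_i^3=O_p(NT^{3/2})$ and $\|AU\|^2=O_p((N+m^2)/T)$. If $r=1$ and $\sigma_i\equiv1$, then*
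$$Au=(W-\Omega)u+\xi+o_p(1).$$

*Proof.* Given $\varepsilon_i$, Hoeffding's bound yields $\Pr(\varsigma_i>Cm+y\sqrt N)\le Ce^{-cy^2}$. Together with $\|AU\|^2\le C\sum_i\varsigma_i^2/(NT)$, this proves the first three claims.

For the last claim, the pairs $j\sim i$ contribute a vector of norm $O(m/\sqrt T)$ to $Au$. The other pairs contribute $\xi_i+W_{ii}^{-1/2}\sum_{j\not\sim i}W_{ij}u_j$ to coordinate $i$. The last sum differs from $((W-\Omega)u)_i$ by $\sum_{j\sim i}(W-\Omega)_{ij}u_j$, whose second moment is $O(m/(NT))$. Now use (A.2). ∎

**Lemma 4.** *Let $r=1$, let $p\ge0$ be a fixed integer, and let $y$ be nonrandom with $\|y\|\le C$. Then*
$$y'W^p\xi=o_p(1),\qquad\xi'W^p\xi=\operatorname{tr}\Xi W^p+o_p(1).$$
*The vector $W^p\xi$ is diffuse, and so is $W^py$ if $\max_i|y_i|\le C/\sqrt N$.*

*Proof.* For standard normal $g,g'$ with correlation $x$, the classical arcsine identity gives $\mathbb Eh(g)h(g')=\arcsin x-x$. The Hermite expansion of $h$ is therefore $\sum_{s\ge3}\alpha_s\mathrm{He}_s$, with $\alpha_s^2s!=\beta_s$.

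Condition on $\varepsilon_i$ in coordinate $i$. The terms of degree above $Q$ then contribute a vector whose expected squared norm is at most $C(N/T)\sum_{s>Q}\beta_s$. The same bound holds for the nuclear norm of the corresponding part of $\Xi$ in (A.1). If $N/T\to0$, this and $\|W-\Omega\|=o_p(1)$ prove the lemma. By passing to subsequences and truncating, we may assume that $N\asymp T$ and that $h$ is a polynomial, with $\Xi$ truncated accordingly.

*Step 1: concentration.* The variables
$$\|W\|,\qquad\max_kW_{kk}^{-1},\qquad\|\xi\|,\qquad\max_k\sum_{l\not\sim k}u_l^2h'(g_{kl})^2$$
have bounded moments of every order. For the last two, condition on $\varepsilon_k$. Then $\xi_k$ is a centered Gaussian polynomial with variance $O(1/T)$, and the last sum is a Gaussian polynomial with bounded mean and variance $O(1/N)$. Hypercontractivity gives the claim.

Differentiation with respect to $\varepsilon$ gives
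$$\|dW\|_F\le2\sqrt{\|W\|/T}\,\|d\varepsilon\|_F,\qquad\|dg\|_F\le2\sqrt{\|W\|\max_kW_{kk}^{-1}}\,\|d\varepsilon\|_F .$$
By Cauchy–Schwarz,
$$\|d\xi\|^2\le T^{-1}\|dg\|_F^2\max_k\sum_{l\not\sim k}u_l^2h'(g_{kl})^2 .$$
The Gaussian Poincaré inequality in $L^4$ now shows that $y'W^p\xi$, $\xi'W^p\xi$ and $y_1'W^py_2$ are within $O(T^{-1/2})$ of their means in $L^4$. This is uniform over bounded nonrandom vectors.

*Step 2: integration by parts.* Fix $i\not\sim j$. Let $\partial$ be the derivative at $x=0$ along
$$\varepsilon_l\mapsto\varepsilon_l+x\,\Omega_{jl}\,\varepsilon_i/\|\varepsilon_i\|,\qquad l=1,\dots,N.$$
This map adds $x$ to $g_{ij}$. It fixes the vectors $\varepsilon_l-\Omega_{jl}g_{ij}\varepsilon_i/\|\varepsilon_i\|$, which include $\varepsilon_i$ and are jointly independent of $g_{ij}$. Hence, with $\tilde h=\sum\alpha_s\mathrm{He}_{s-3}$,
$$\mathbb E[h(g_{ij})\Phi]=\mathbb E[\tilde h(g_{ij})\,\partial^3\Phi] \tag{A.4}$$
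for each function $\Phi$ used below.

In this step, $O(\cdot)$ for a random quantity means a bound in every fixed $L^q$ norm, uniform in the indices. Put
$$\gamma_{kl}=\Omega_{ik}\Omega_{jl}+\Omega_{il}\Omega_{jk},\qquad\vartheta_l=|\Omega_{il}|+|\Omega_{jl}|+T^{-1/2},$$
so that $\sum_l\vartheta_l\le C\sqrt T$ and $\sum_l\vartheta_l^2\le C$. Along the path, $g_{kl}$ equals
$$\frac{\varepsilon_k'\varepsilon_l+x(\Omega_{jl}g_{ik}+\Omega_{jk}g_{il})+x^2\Omega_{jk}\Omega_{jl}}{(\|\varepsilon_k\|^2+2x\Omega_{jk}g_{ik}+x^2\Omega_{jk}^2)^{1/2}} .$$
We have $g_{ik}=\sqrt T\,\Omega_{ik}+O(1)$ and $\|\varepsilon_k\|=\sqrt T+O(1)$. For $k\not\sim l$ we also have $\varepsilon_k'\varepsilon_l=O(\sqrt T)$. For such $k,l$ it follows that
$$\partial g_{kl}=\gamma_{kl}+O\big(T^{-1/2}(|\Omega_{jk}|+|\Omega_{jl}|)\big)=O(|\Omega_{jl}|\vartheta_k+|\Omega_{jk}|\vartheta_l),$$
$$\partial^2g_{kl}=O(T^{-1/2}|\Omega_{jk}|\vartheta_l),\qquad\partial^3g_{kl}=O(T^{-1}|\Omega_{jk}|\vartheta_l).$$
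Apply the chain rule and sum over $l$, using $|u_l|\le CT^{-1/2}$. This gives $\|\partial\xi\|=O(T^{-1/2})$, $\|\partial^2\xi\|=O(T^{-1})$ and
$$\partial^3\xi_k=T^{-1/2}\sum_{l\not\sim k}u_l\,h'''(g_{kl})\,\gamma_{kl}^3+O(T^{-3/2}\vartheta_k).$$
Also $\|\partial^sW^p\|=O(T^{-s/2})$ for $s\le3$.

*Step 3: the means.* Note that $T^{-1/2}\sum_{i,j}|u_j|=O(T)$. Taking $\Phi=(W^py)_i$ in (A.4) gives $\mathbb E\,y'W^p\xi=O(T^{-1/2})$ uniformly in $y$. Thus $\|\mathbb EW^p\xi\|\to0$. Taking $\Phi=(W^p\xi)_i$ gives
$$\mathbb E\,\xi'W^p\xi=\frac1T\sum_{i\not\sim j,\ k\not\sim l}u_ju_l\gamma_{kl}^3\,\mathbb E\big[\tilde h(g_{ij})h'''(g_{kl})(W^p)_{ik}\big]+O(T^{-1/2}).$$
The coefficients have bounded absolute sum, because $\sum_{i,j,k,l}|\gamma_{kl}|^3\le CN^2$. By Step 1 we may replace $(W^p)_{ik}$ by its mean.

Up to factors $1+O(T^{-1/2})$, the pair $(g_{ij},g_{kl})$ is a normalized sum of independent centered vectors with unit variances and covariance $\gamma_{kl}$. Its moments therefore approach the Gaussian ones uniformly. With $\psi(x)=\sum_{s\le Q}\beta_sx^s$, we obtain
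$$\mathbb E\,\xi'W^p\xi=\frac1T\sum_{i,j,k,l}u_ju_l\,\psi(\gamma_{kl})\,\mathbb E(W^p)_{ik}+o(1).$$
The terms with $i\sim j$ or $k\sim l$ have been restored here at a cost of $O(m/T)$. Now
$$\psi(\gamma_{kl})=\psi(\Omega_{ik}\Omega_{jl})+\psi(\Omega_{il}\Omega_{jk})+O(|\Omega_{ik}\Omega_{jl}\Omega_{il}\Omega_{jk}|).$$
The first term gives $\operatorname{tr}\Xi\,\mathbb EW^p$. The second gives $T^{-1}\sum_s\beta_s(\Omega^{\circ s}u)'\,\mathbb EW^p\,(\Omega^{\circ s}u)=O(1/T)$. The third sums to $O(N)$ over all indices, so it also contributes $O(1/T)$. Since $\Xi$ has bounded nuclear norm, Step 1 yields both displayed claims.

Finally, the centered coordinates of $W^p\xi$ and $W^py$ have fourth moments $O(T^{-2})$, so the centered vectors are diffuse. The mean of the first vector tends to zero. By Wick's formula, $\mathbb EW^p$ is a polynomial in $\Omega$ with bounded coefficients, so the mean of the second has entries $O(N^{-1/2})$. ∎

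### A.4 Localization

For a candidate $F$ put
$$z=\frac{\bar eU}{\sqrt T},\quad Z=\frac{\bar eP}{\sqrt T}=\frac{XP}{\sqrt T},\quad v=\frac{M_FXU}{\sqrt T},\quad q=v'v,\quad d=Z'v,\quad\tau=1+\operatorname{tr}q .$$
We have
$$M_FF^0(\Lambda'\Lambda)^{1/2}/\sqrt T=v-M_Fz. \tag{A.5}$$
Subspaces of equal dimension satisfy $\|P_FM_{F^0}\|=\|M_FP_{F^0}\|$. Hence, on (A.2),
$$\|M_FF^0\|^2/T+\|P_F\bar e\|^2/T\le C\tau/N. \tag{A.6}$$
Computing the blocks of $\Delta=W-R(F)$ gives
$$\Delta=UE'+EU'+Z'P_FZ,\qquad E=Z'z-d+\tfrac12U(z'z-q). \tag{A.7}$$
Thus $\Delta/\tau$ is always regular.

Lemmas 3 and 4 show that $\|AU\|=O_p(1)$ and $U'AU=o_p(1)$ under the hypotheses of each theorem.

**Lemma 5.** *Under the hypotheses of any of the three theorems, $\tau=O_p(1)$ at $F=\hat F$. Moreover, $\min_H\|\hat\Lambda H'-\Lambda\|_F=O_p(N^{-1/2})$, the minimum being over orthogonal $H$.*

*Proof.* By (A.6) and (A.7), $\Delta/\tau$ differs from $-U(q/\tau)U'$ by $O(\tau^{-1/2}+N^{-1})$ in nuclear norm. Divide (A.3) by $\tau$. The left side is nonpositive. The first two terms on the right are at least $-O_p(\tau^{-1/2})-o_p(1)$. By convexity and Lemma 2,
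$$\mathcal K(\Delta)/\tau\ge\mathcal K(\Delta/\tau)\ge c\|q/\tau\|_F^2-C\tau^{-1/2}-o_p(1).$$
Since $\|q/\tau\|_F\ge(1-1/\tau)/\sqrt r$, we get $c\le O_p(\tau^{-1/2})+o_p(1)$. So $\tau=O_p(1)$.

Rotate $\hat F$ so that $Q=F^{0\prime}\hat F/T$ is positive semidefinite. By (A.6), $\|I-Q\|\le\|I-Q^2\|=O_p(1/N)$. Then $X'\hat F/T-\Lambda=\Lambda(Q-I)+\bar e'\hat F/T=O_p(N^{-1/2})$. ∎

The next lemma shows that the error cannot concentrate on a few series. Its proof is a level-set argument in the style of De Giorgi.

**Lemma 6.** *Fix $C_0$. Let $L$ minimize $J$, evaluated at $R=\hat\Sigma-LL'$, over the whole ball $\|L-\Lambda\|_F\le C_0/\sqrt N$. Then $\sqrt N(L-\Lambda)$ is diffuse.*

*Proof.* Put $D=N(L-\Lambda)$, with rows $D_i'$. For $\Delta=LL'-\Lambda\Lambda'$,
$$N\Delta_{ij}=D_i'\lambda_j+L_i'D_j .$$

*Step 1: one row.* Suppose $t=\|D_i\|\ge1$, and let $x=D_i/t$. Moving $L_i$ in the direction $-x$ stays in the ball, so the corresponding one-sided derivative of $J$ is nonnegative. Since $\sum_j\|L_j-\lambda_j\|\le C_0$, this gives $\sum_{j\ne i}\sigma_j\zeta_jx'\lambda_j\ge-C\sqrt T$. Here $\zeta_j\in[-1,1]$, and $\zeta_j=\operatorname{sign}R_{ij}$ when $R_{ij}\ne0$. Therefore
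$$\sum_{j\ne i}\sigma_j(\operatorname{sign}W_{ij}-\zeta_j)\,x'\lambda_j\le C\sqrt T+\varsigma_i .$$
A summand vanishes unless $|W_{ij}|\le|\Delta_{ij}|$. A nonzero summand has the sign of $\Delta_{ij}x'\lambda_j$.

Take a small $\beta\in(0,1)$ and first consider indices with $\|D_j\|\le\beta t$. For these, $|N\Delta_{ij}-tx'\lambda_j|\le C\beta t$. A negative summand requires $|x'\lambda_j|\le C\beta$ and $(i,j)\in\mathcal N_t$. By Lemma 1(a), the negative summands total at least $-C\beta\chi(t)$. Each such index counted in Lemma 1(b) contributes at least $c$.

An index with $\|D_j\|>\beta t$ can be counted in Lemma 1(b), or give a nonzero summand, only if $N|W_{ij}|\le C\|D_j\|/\beta$. Fixing $\beta$ small enough, we conclude that
$$c\chi(\|D_i\|)\le\sqrt T+\varsigma_i+w_i,\qquad w_i=\#\{j\ne i:\|D_j\|>\beta\|D_i\|,\ N|W_{ij}|\le C_1\|D_j\|\}, \tag{A.8}$$
with a constant $C_1\ge1$.

*Step 2: level sets.* Let $n(t)=\#\{i:\|D_i\|\ge t\}$. Let $t_*$ maximize $t^3n(t)$, and put $n_*=n(t_*)$. We claim that $t_*^3n_*=O_p(N)$. This is clear if $t_*\le t_0$, a large constant chosen below.

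Otherwise (A.8) gives $\varsigma_i+w_i\ge2c_2\chi(t_*)$ for all $n_*$ rows with $\|D_i\|\ge t_*$. Suppose that at least half of them have $w_i\ge c_2\chi(t_*)$. Their counts $w_i$ then involve at least $c_2n_*\chi(t_*)/2$ pairs.

By Lemma 1(a) and the bound $n(t)\le n_*(t_*/t)^3$, the pairs with $\|D_j\|>C_2t_*$ number at most
$$C\chi(t_*)\sum_{\|D_j\|>C_2t_*}\|D_j\|/t_*\le Cn_*\chi(t_*)/C_2^2 .$$
The remaining pairs lie in $\mathcal N_{C_1C_2t_*}\cap I^2$, where $I=\{j:\|D_j\|\ge\beta t_*\}$. We have both $|I|\le n_*/\beta^3$ and $|I|\le C_0^2N/(\beta t_0)^2$. If $t_0$ is large, Lemma 1(c) bounds the number of these pairs by $\eta C_1C_2\beta^{-3}n_*\chi(t_*)$. Choosing $C_2$ large, then $\eta$ small, then $t_0$ large gives a contradiction.

So at least $n_*/2$ rows have $\varsigma_i\ge c_2\chi(t_*)$. Since $\max_i\varsigma_i=o_p(N)$, w.h.p. this forces $\chi(t_*)=t_*\sqrt T$. Lemma 3 then gives $t_*^3n_*\le CT^{-3/2}\sum_i\varsigma_i^3=O_p(N)$, as claimed.

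Thus $n(t)\le O_p(N)\,t^{-3}$ for all $t$. Hence $\sum_i\|D_i\|^{5/2}=O_p(N)$, and $D/\sqrt N$ is diffuse. ∎

## Appendix B: Proofs of main results

### B.1 Proof of Theorem 1

Fix $C_0$ and let $L$ be any minimizer over the ball of Lemma 6. The matrix $\Delta=LL'-\Lambda\Lambda'$ is regular, with diffuse $E=(L-\Lambda)(\Lambda'\Lambda)^{1/2}$. We have $\theta\to\infty$, and $\|AU\|=o_p(1)$ by Lemma 3. Since $\Lambda$ lies in the ball, (A.3) and Lemma 2 give
$$0\ge\tfrac12\sum_{i,j}\sigma_i\sigma_j\Delta_{ij}^2+o_p(1).$$
Hence $\|\Delta\|_F=o_p(1)$, and $\hat\Sigma-LL'=W-\Delta=\Omega+o_p(1)$ is positive definite w.h.p.

Such an $L$ is attainable in (3.1). Indeed, take a $T\times r$ matrix $O$ with $O'O=I$ and $X'O=0$, and set
$$F=X\hat\Sigma^{-1}L+\sqrt T\,O\,(I-L'\hat\Sigma^{-1}L)^{1/2}.$$
Then $F'F/T=I$ and $X'F/T=L$.

Let $H$ attain the minimum in Lemma 5, chosen as a function of $(W,\Lambda)$. If $C_0$ is large, $\hat\Lambda H'$ lies in the ball with probability arbitrarily close to one. Since a minimizer over the ball is attainable, $\hat\Lambda H'$ is then itself a minimizer over the ball. This proves $\|\hat R-\Omega\|=o_p(1)$.

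Now let $L=\hat\Lambda H'$ and
$$\hat\Gamma=\hat R^{-1}L(L'\hat R^{-1}L)^{-1},\qquad\Gamma=\Omega^{-1}\Lambda^0(\Lambda^{0\prime}\Omega^{-1}\Lambda^0)^{-1}.$$
Then $\|\hat\Gamma-\Gamma\|=o_p(N^{-1/2})$, and
$$H\tilde F_t-F_t^*=\hat\Gamma'(\Lambda-L)F_t^0-\Gamma'(\Lambda-\Lambda^0)F_t^0+(\hat\Gamma-\Gamma)'\bar e_t .$$
The first term is $O_p(1/N)$. The second is unconditionally $O_p((NT)^{-1/2})$, because $\Lambda-\Lambda^0=e'F^0/T$.

For the third, $\hat\Gamma$ is a function of $(W,\Lambda)$. The law of $\bar e$ is invariant under rotations of $\mathbb R^T$ that fix $F^0$, so
$$\mathbb E[\bar e_t\bar e_t'\mid W,\Lambda]=\frac{T\,(M_{F^0})_{tt}}{T-r}\,W .$$
The third term is therefore $o_p(N^{-1/2})$. Finally, $F_t^*-F_t^0$ is exactly $N(0,(\Lambda^{0\prime}\Omega^{-1}\Lambda^0)^{-1})$. ∎

### B.2 A comparison inequality

From now on $r=1$ and $\sigma_i\equiv1$, and $v,q,d$ are evaluated at $\hat F$. By (A.5), (A.6) and Lemma 5,
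$$V(\hat F)=\|v-z\|^2+o_p(1),\qquad\|z\|^2=a+o_p(1). \tag{B.1}$$
Put $\hat b=Z'z-PAu$. Since $Z'z=PWu$, Lemma 3 gives $\hat b=b-P\xi+o_p(1)$.

**Lemma 7.** *Let $v_0$ be a random vector orthogonal to $F^0$, with $q_0=\|v_0\|^2=O_p(1)$ and $d_0=Z'v_0$ diffuse. Then, for a set $I$ with $|I^c|=o_p(N)$,*
$$2(d_0-\hat b)'(d-d_0)+(q_0-a+\theta^{-1})(q-q_0)+\|(d-d_0)_I\|^2+\tfrac12(q-q_0)^2\le o_p(1). \tag{B.2}$$

*Proof.* Let $F_\circ$ be proportional to $Xu/\sqrt T-v_0$. That vector has norm at least $c\sqrt N$, and its inner product with $v_0$ is $O_p(1)$. So the value of $v$ at $F_\circ$ is $M_{F_\circ}v_0=v_0+o_p(1)$.

Let $\Delta_0=W-R(F_\circ)$. By (A.7) and Lemma 4, it is regular with diffuse $E$. Apply the second part of Lemma 2 to $\Delta_0$, and the first part to $\Delta=W-\hat R$. Since $\|\Delta_0-(\Delta_0)_{II}\|_F=o_p(1)$, equation (A.3) gives
$$0\ge J(\hat F)-J(F_\circ)\ge\frac{q-q_0}\theta+2(Au)'(d-d_0)+\langle\Delta_0,\Delta-\Delta_0\rangle+\tfrac12\|(\Delta-\Delta_0)_{II}\|_F^2-o_p(1).$$
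By (A.7), the inner product equals $2(d_0-Z'z)'(d-d_0)+(q_0-a)(q-q_0)+o_p(1)$. Since $\|u_{I^c}\|=o_p(1)$ and $u'(d-d_0)=0$, the squared norm equals $2\|(d-d_0)_I\|^2+(q-q_0)^2+o_p(1)$. ∎

We use (B.2) in the way that optimality is certified in trust-region problems (Moré and Sorensen [1983]).

### B.3 Proof of Theorem 2

By passing to subsequences, assume that $N/T$, $\kappa$ and $\rho=\rho(\kappa)$ converge. Let $\hat B=Z'Z=PWP$, and take
$$v_0=Z(\hat B+\rho)^{-1}\hat b .$$

For a polynomial $f$, the matrix $f(\hat B)P$ is a combination, with $O_p(1)$ coefficients, of matrices $W^p$ and $W^puu'W^{p'}$. Also $\|\Xi\|=O(1/T)$, and $b$ has entries $O(N^{-1/2})$. Lemma 4 therefore shows that $f(\hat B)\hat b$ is diffuse, and that
$$\hat b'f(\hat B)\hat b=b'f(\hat B)b+\operatorname{tr}\Xi f(\hat B)+o_p(1),\qquad z'Zf(\hat B)\hat b=z'Zf(\hat B)b+o_p(1). \tag{B.3}$$
By uniform approximation on $[0,C]$, these statements extend to continuous $f$. In particular, $d_0=\hat B(\hat B+\rho)^{-1}\hat b$ is diffuse.

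We use the deterministic equivalent of Rubio and Mestre [2011, Theorem 1]. For a Gaussian sample covariance matrix $\hat B$ with bounded population covariance $B$ and $N\asymp T$, for fixed $\rho>0$, and for nonrandom $\Theta$ of bounded nuclear norm,
$$\operatorname{tr}\Theta\big[\rho(\hat B+\rho)^{-1}-\kappa(B+\kappa)^{-1}\big]=o_p(1), \tag{B.4}$$
where $\kappa>0$ solves $\rho=\kappa[1-T^{-1}\operatorname{tr}B(B+\kappa)^{-1}]$. When $N/T\to0$, (B.4) follows from $\|\hat B-B\|=o_p(1)$. Since $\Omega-B$ has rank at most two, we may replace $B$ by $\Omega$ in traces normalized by $T$ or weighted by $\Xi$.

Both traces in (B.4) have locally bounded second derivatives in $\rho$, so we may differentiate:
$$\operatorname{tr}\Theta\hat B(\hat B+\rho)^{-2}=\frac{\operatorname{tr}\Theta B(B+\kappa)^{-2}}{1-T^{-1}\operatorname{tr}\Omega^2(\Omega+\kappa)^{-2}}+o_p(1).$$
Taking $\Theta=bb'+\Xi$ and using (B.3) gives $q_0=s(\kappa)+o_p(1)$.

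Let $x^*=B^+b$. The Gaussian vector $z-Zx^*$ is independent of $Z$, because $P\Omega(u-x^*)=0$. Its covariance has norm $O(1/T)$. Hence (B.3) and (B.4) give
$$z'v_0=x^{*\prime}\hat B(\hat B+\rho)^{-1}b+o_p(1)=b'(B+\kappa)^{-1}b+o_p(1).$$

Now $d_0-\hat b=-\rho(\hat B+\rho)^{-1}\hat b$. By (4.1), $q_0-a+\theta^{-1}=\rho+o_p(1)$. The first two terms of (B.2) therefore sum to
$$-2\rho\,v_0'(v-v_0)+\rho(\|v\|^2-\|v_0\|^2)+o_p(1)=\rho\|v-v_0\|^2+o_p(1).$$
The other two terms are nonnegative, so $v=v_0+o_p(1)$. Substituting in (B.1) proves (4.2). ∎

### B.4 Proof of Corollary 1

(i) We have $0\le\kappa-\rho(\kappa)\le N/T$, and $s(\kappa)=O(\kappa^{-2})$ for large $\kappa$. For small $\theta$, equation (4.1) thus has a solution $\kappa=1/\theta+O(1)$. The limit in (4.2) is then $a-2\theta\|b\|^2+O(\theta^2)$.

(ii) Let $w=u-(B+\kappa)^{-1}b$. Then $w'u=1$ and $P(\Omega+\kappa)w=0$, and
$$w'\Omega w=a-2b'(B+\kappa)^{-1}b+b'B(B+\kappa)^{-2}b .$$
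When $N=o(T)$, we have $\operatorname{tr}\Xi\to0$, and the denominator of $s(\kappa)$ tends to one.

(iii) That denominator lies in $(0,1]$, and $w'\Omega w\ge V^*$. So the limit in (4.2) is at least $V^*+\operatorname{tr}\Xi\,\Omega(\Omega+\kappa)^{-2}$. The Schur product theorem gives $\Omega^{\circ s}\succeq K^{-1}I$, and $\beta_3=1/6$. Hence $\Xi\succeq(6K^2T)^{-1}I$ by (A.1), and the trace is at least $cN/T$. ∎

### B.5 Proof of Theorem 3

Choose $y$ orthogonal to $F^0$ and to the columns of $\bar e$, with $\|y\|^2=V^*-1/\theta$. This is possible because $N=o(T)$. Put $v_0=Zx^*+y$, with $x^*=B^+b$. Then
$$d_0=b+o_p(1),\qquad\hat b=b+o_p(1),\qquad q_0=a-1/\theta+o_p(1).$$
The first two terms of (B.2) are therefore $o_p(1)$. It follows that $q=q_0+o_p(1)$ and $(d-b)_I=o_p(1)$.

The vector $x^*=u-V^*\Omega^{-1}u$ is diffuse, since $\Omega^{-1}$ can be approximated uniformly in spectral norm by polynomials in $\Omega$. Hence $x^{*\prime}d=x^{*\prime}b+o_p(1)$. Using $x^{*\prime}b=x^{*\prime}Bx^*=a-V^*$, we obtain
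$$\|v-Zx^*\|^2=q-2x^{*\prime}d+x^{*\prime}\hat Bx^*=V^*-1/\theta+o_p(1).$$

Finally, $\|\Lambda^0\|F^*=Xw^*$, where $u'w^*=1+o(1)$ and $Pw^*=-x^*+o(1)$. By (A.6),
$$\|\Lambda^0\|M_{\hat F}F^*/\sqrt T=(u'w^*)v+M_{\hat F}Zw^*=v-Zx^*+o_p(1).$$
This proves the first claim. If $\theta=1/V^*$, then $v=Zx^*+o_p(1)$, and (B.1) gives
$$V(\hat F)=(u-x^*)'\Omega(u-x^*)+o_p(1)=V^*+o_p(1).\qquad∎$$
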